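# Hierarchical coarsening methods for generalized inverse optimization: tight ensemble sizes for political districting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse optimization over districting plans is expensive, and Smith and Boutilier (2024) proposed replacing the map by an ensemble of coarsened maps. They proved that the ensemble returns the exact inverse solution with probability tending to one, but gave no rate. We determine the required ensemble size up to a constant factor in the exponent. Consider a planar map of quadratic growth with $N$ tracts, $L$ districts and $d$ objectives, and suppose that the plans optimal under the true weights have perimeter at most $c$. We give a polynomial-time sampler of $v$-vertex coarsenings for which

$$\exp\!\Big(O\Big(\frac{c^2}{c+v}+L\ln\frac{2N}{v}\Big)\Big)\,\ln\frac{2d}{\varepsilon}$$

samples give the exact solution with probability $1-\varepsilon$. On the square grid, for $v\le N/2$ and $8L\le c\le N$, this exponent is optimal among all methods that choose coarsenings without seeing the populations. For compact plans and a fixed compression ratio, our ensemble size is independent of $N$, while ensembles of random maximal matchings need $\exp(\Omega(\sqrt N))$ members. We also find the optimal dependence on $c$ and $v$ for every polynomial growth rate and for unrestricted graphs.

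## 1. Introduction

Inverse optimization (IO) starts from an observed decision and asks which objective would explain it; Chan et al. (2023) survey the field. In generalized IO the observation need not be optimal, or even feasible, for the forward optimization problem (FOP). One seeks the objective weights that minimize its optimality gap (Chan et al. 2014).

Exact methods for integer IO solve the FOP many times. When the FOP partitions a large graph, even one solve may be out of reach. Smith and Boutilier (2024) therefore contract the graph in several random ways and solve one inverse model over all of the smaller graphs. Their Theorem 1 concerns $n$ independent coarsenings with $v\ge L$ vertices, where every such coarsening has positive probability. It states that the probability of recovering the true inverse solution tends to one as $n\to\infty$.

That theorem leaves open how large $n$ must be and how the coarsenings should be drawn. In this paper, we answer both questions with a new sampler and matching lower bounds.

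### 1.1. Motivating example: compact districts

Suppose that a state is a square grid of $N$ tracts and that the inverse solution depends on a plan whose district borders have length about $\sqrt N$. A coarsening can represent this plan only if it contracts no border edge. A random maximal matching contracts edges everywhere, so it succeeds with probability $\exp(-\Omega(\sqrt N))$.

A better approach is to guess a wide corridor around the borders and contract everything outside it. If the corridor may contain half of the tracts, a constant number of coarse decisions specifies it. Our sampler makes such guesses on any plane graph, without coordinates and without knowledge of the plan.

### 1.2. Contributions

The paper has three main results.

1. We introduce *hierarchical coarsening* and bound the ensemble size that it needs for exact recovery (Theorem 1). The sampler uses only the map and the target size $v$. The bound holds for arbitrary objectives and does not require a unique inverse solution.
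2. We prove a matching lower bound on the grid (Theorem 2). It allows any dependence between ensemble members, including boosting, and uses only population imbalance and perimeter as objectives. Below the bound, the ensemble is likely to put all weight on one objective when the true solution puts at least 99% on the other. Ensembles built from maximal matchings need $\exp(\Omega(c))$ members.
3. We show that the dependence on the geometry of the map is necessary (Theorem 3). With growth exponent $D>1$, the term $c^2/(c+v)$ becomes $c\,(c/(c+v))^{1/(D-1)}$. With no growth condition, the worst-case exponent is $\Theta(c\ln(N/v))$ for $c<v\le N/4$.

## 2. Literature Review

We draw on work in inverse optimization (Section 2.1), coarsening for districting (Section 2.2), and randomized graph algorithms (Section 2.3).

### 2.1. Inverse Optimization

Wang (2009) gave a cutting plane method for mixed-integer IO, which Moghaddass and Terekhov (2020) extended to imperfect observations. Smith and Boutilier (2024) gave finitely terminating subgradient methods. Kitaoka (2024, 2026) bounds the number of gradient iterations needed to fit optimal observations exactly. These termination results assume that the full FOP can be solved. The closest result to ours is the ensemble theorem of Smith and Boutilier, for which we know of no earlier quantitative version.

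### 2.2. Coarsening approaches to political districting

Contracting matchings is standard in multilevel graph partitioning (Karypis and Kumar 1998), and Swamy et al. (2023) apply it to multi-objective districting. Hierarchies of coarse maps also speed up the sampling of plans (Autry et al. 2020, Chuang et al. 2024). These methods return to the fine graph and can repair borders there. In an ensemble model, the relevant plans must survive coarsening unchanged.

### 2.3. Random contraction and pattern covering

Karger and Stein (1996) show that a fixed minimum cut survives uniform random contraction to $v$ vertices with probability at least $\binom v2/\binom N2$. District borders are usually far from minimum cuts. Chitnis et al. (2016) use random contractions to preserve an unknown small cut, at a cost at least exponential in its size. Fomin et al. (2016) sample a subgraph of a planar graph that contains an unknown connected pattern with inverse-subexponential probability; see also Marx et al. (2026). Their samples have small treewidth, whereas ours must have a prescribed number of vertices.

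We use several known ideas. The planar partitions are due to Klein et al. (1993). Linear orders obtained from a spatial hierarchy appear in work on universal tours (Platzman and Bartholdi 1989, Hajiaghayi et al. 2006). Charging the crossings of a curve to the scales of a random dissection is familiar from Arora (1998). Proposition 1 uses the standard Helly argument for linear programs (Amenta 1994). Our contribution is the sampler and the tight trade-off between perimeter, coarse graph size and survival probability.

## 3. Models

We first describe the districting problem and its coarsenings (Section 3.1), and then the full and ensemble inverse models (Section 3.2).

### 3.1. The Forward Problem

Let $G=(V,E)$ be a connected simple graph on $N$ vertices, with border lengths $b_e\ge1$. Unless stated otherwise, $G$ is embedded in the plane. Fix $2\le L\le N$.

A *plan* $P$ is a partition of $V$ into $L$ connected districts. Let $\partial P$ be the set of edges between districts, and let $\operatorname{per}(P)=\sum_{e\in\partial P}b_e$ be its *perimeter*. Let $\mathcal S$ be any nonempty set of feasible plans and let $\varphi(P)\in\mathbb R^d$ be an arbitrary vector of objective values. For weights $\alpha$ in the unit simplex $\mathcal A\subset\mathbb R^d$, the FOP is

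$$\min_{P\in\mathcal S}\ \alpha^\top\varphi(P).$$

A *coarsening* with $v\ge L$ vertices is a partition of $V$ into $v$ connected parts, each contracted to one vertex. It *preserves* $P$ if every district of $P$ is a union of parts. The coarse FOP is the FOP restricted to preserved plans.

As in the proof of Smith and Boutilier's theorem, a preserved plan keeps its objective values. This holds for population imbalance, efficiency gap and perimeter when the data are summed under contraction. Distance-based compactness must be evaluated on the original tracts.

**Definition 1 (Border Network and Growth).** The *border network* $H$ is the planar dual of $G$, with the node of the outer face split into one leaf for each incident edge end. We identify the edges of $H$ with those of $G$ and give them lengths $b_e$. For $K\ge1$ and $D>1$, the map has *growth* $(K,D)$ if, for every node $x$ of $H$ and every integer $r\ge1$, at most $Kr^D$ edges have an endpoint at distance less than $r$ from $x$.

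Every plane graph has growth $(K,D)$ for some $K$. The square grid with unit lengths has growth $(4,2)$, since $4r^2$ edges of $\mathbb Z^2$ touch a ball of radius $r-1$.

### 3.2. Inverse Optimization Model

Let $\hat z\in\mathbb R^d$ be the observed objective vector. Given an ensemble of coarsenings, let $\mathcal S_{\rm ENS}$ be the set of feasible plans preserved by at least one member. The full and ensemble models minimize, over $\alpha\in\mathcal A$, the gap functions

$$\xi_{\rm ABS}(\alpha)=\max_{P\in\mathcal S}\alpha^\top(\hat z-\varphi(P)),\qquad \xi_{\rm ENS}(\alpha)=\max_{P\in\mathcal S_{\rm ENS}}\alpha^\top(\hat z-\varphi(P)).$$

The second is the multi-point model of Smith and Boutilier, who also require the gap variable to be nonnegative. Our proofs are unchanged if that constraint is added to both models.

Let $\alpha^*$ be the lexicographically largest minimizer of $\xi_{\rm ABS}$, and let $\xi^*$ be the minimum value. A plan is *critical* if it solves the FOP at $\alpha^*$. The *critical perimeter* of an instance is the largest perimeter of a critical plan.

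**Definition 2 (Exact Ensemble).** An ensemble is *exact* if $\xi_{\rm ENS}$ has minimum value $\xi^*$ and lexicographically largest minimizer $\alpha^*$. If $\alpha^*$ is the only minimizer of $\xi_{\rm ABS}$, we also require it to be the only minimizer of $\xi_{\rm ENS}$.

**Remark 1.** A compactness constraint in $\mathcal S$ bounds the critical perimeter, and so does a compactness objective. Suppose that the objectives are nonnegative, that $\hat z$ comes from a feasible plan, and that $\varphi_i(P)\ge\operatorname{per}(P)/Z$ for some $Z>0$ and some $i$ with $\alpha_i^*>0$. A critical plan satisfies $\alpha^{*\top}\varphi(P)\le\alpha^{*\top}\hat z$, so its perimeter is at most $Z\,\alpha^{*\top}\hat z/\alpha_i^*$. For Smith and Boutilier's perimeter score on the grid, one can take $Z=4L\sqrt N$.

## 4. Solution Approaches

Section 4.1 reduces exactness to the survival of individual plans. Section 4.2 gives a sampler with a large survival probability.

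### 4.1. Independent Ensembles

**Proposition 1.** *Suppose that a random coarsening preserves each critical plan with probability at least $\theta$. Then $n$ independent copies form an exact ensemble with probability at least $1-2d(1-\theta)^n$.*

*Proof of Proposition 1:* The pairs $(\alpha,\xi)\in\mathcal A\times\mathbb R$ lie in an affine space of dimension $d$. Let $C$ be the convex set of pairs with either $\xi<\xi^*$, or $\xi=\xi^*$ and $\alpha$ lexicographically larger than $\alpha^*$.

Consider the constraints $\xi\ge\alpha^\top(\hat z-\varphi(P))$ that are tight at $(\alpha^*,\xi^*)$. They belong to critical plans. No point of $C$ satisfies all of them. Otherwise, a short step from $(\alpha^*,\xi^*)$ toward that point would give a point of $C$ satisfying every constraint of the full model.

By Helly's theorem, at most $d+1$ sets among $C$ and the tight half-spaces have empty intersection. One of them is $C$, since the half-spaces share $(\alpha^*,\xi^*)$. Thus at most $d$ critical plans force the correct value and the correct lexicographically largest minimizer.

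If $\alpha^*$ is unique, repeat the argument with "smaller" in place of "larger". At most $2d$ critical plans then force both lexicographic extremes to equal $\alpha^*$, which gives uniqueness. A union bound over these plans completes the proof. ∎

When every $v$-vertex coarsening has positive probability, we may take $\theta>0$, and Proposition 1 recovers the theorem of Smith and Boutilier.

### 4.2. Hierarchical Coarsening

We use the following result of Klein et al. (1993). In this form it also follows from Theorem 3 of Abraham et al. (2014).

**Planar partition theorem.** *There is an absolute constant $\beta\ge1$ with the following property. For every planar graph with positive edge lengths $b_e$ and every $r>0$, one can sample in polynomial time a partition of the nodes such that nodes in the same cell are at distance less than $r$, and the ends of each edge $e$ are separated with probability at most $\beta b_e/r$.*

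Algorithm 1 uses these partitions to arrange the edges in a line. It then gives whole intervals of the line a common priority for contraction.

> **Algorithm 1: Hierarchical coarsening.**
>
> **Input:** a plane graph $G$ with border lengths, and a target size $v$. Put $h=\lceil\log_2|E|\rceil$.
>
> 1. For $i=0,\dots,h$, sample a partition $\Pi_i$ of $H$ from the planar partition theorem with $r=2^i$, and number its cells.
> 2. Assign each edge to one of its endpoints in $H$. Sort the edges lexicographically by the cells of that endpoint in $\Pi_h,\Pi_{h-1},\dots,\Pi_0$. Pad the list with empty positions to length $2^h$.
> 3. For $j=0,\dots,h$, divide the list into consecutive *level-$j$ blocks* of length $2^j$. Mark every block of level less than $h$ independently with probability $1/2$.
> 4. Give each edge a *rank*: the largest level of a marked block containing it, or $-1$ if there is none.
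> 5. Contract the edges of $G$ in order of decreasing rank, skipping loops, until $v$ vertices remain.

The algorithm runs in polynomial time and does not use $K$, $D$, $L$, the objectives or the observation.

Fix a plan $P$ with perimeter at most $c$, and let $t_j$ be the number of level-$j$ blocks that meet $\partial P$. The next two propositions show that $t_j$ is small, and that only these blocks cost probability.

**Proposition 2.** *If the map has growth $(K,D)$, then $\mathbb E\,t_j\le 2L+8\beta c\,(K/2^j)^{1/D}$ for $0\le j\le h$.*

**Proposition 3.** *Fix the list in Step 2 and a level $0\le\ell\le h$. Suppose that $v\ge L$, and that either $\ell=0$ or $2^\ell t_\ell\le v-1$. Then the output preserves $P$ with probability at least $4^{-(t_{\ell+1}+\dots+t_h)}$.*

The proofs are in EC.1.1 and EC.1.2. Choosing $\ell$ about as large as the vertex budget allows gives our main result.

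**Theorem 1.** *Let the map have growth $(K,D)$, let $2\le L\le v\le N$, and put*

$$\Lambda=c\left(\frac{Kc}{c+v}\right)^{1/(D-1)}+L\ln\frac{2N}{v}.$$

*There is a constant $A$, depending only on $D$, such that:*

*(i) Algorithm 1 preserves each plan of perimeter at most $c$ with probability at least $e^{-A\Lambda}$.*

*(ii) For every instance with critical perimeter at most $c$ and every $\varepsilon\in(0,1)$, an ensemble of*

$$n\ge e^{A\Lambda}\ln(2d/\varepsilon)$$

*independent outputs is exact with probability at least $1-\varepsilon$.*

The proof is in EC.1.3. For quadratic growth, the exponent is

$$\Lambda=\frac{Kc^2}{c+v}+L\ln\frac{2N}{v}.$$

**Remark 2.** Part (i) with $L=v$ shows that Algorithm 1 gives every $v$-vertex coarsening positive probability. It therefore belongs to the class of samplers in Smith and Boutilier's theorem.

## 5. Lower Bounds on Ensemble Size

A *design* is any joint distribution of $n$ coarsenings. It may depend on the map and on $L$, $c$ and $v$, but not on the populations. Some restriction of this kind is needed: by the proof of Proposition 1, someone who has already solved the instance can choose $2d$ coarsenings that are exact.

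### 5.1. From missed plans to wrong weights

For positive populations $\pi$, let $\rho(P)=\max_{U\in P}|L\pi(U)/\pi(V)-1|$ be the population imbalance. Any single plan can be made indispensable.

**Proposition 4.** *Let $N>L$ and let $P^\circ$ be a plan. There are positive integer populations and a scale $\lambda>0$ such that the instance with all plans feasible, $\varphi=(\rho,\lambda\operatorname{per})$ and $\hat z=(L,L)$ has these properties:*

*(i) The inverse solution is unique, $\alpha_1^*\le1/100$, and the critical perimeter is at most $\operatorname{per}(P^\circ)$.*

*(ii) If no member of an ensemble preserves $P^\circ$, then $(1,0)$ is the unique minimizer of $\xi_{\rm ENS}$.*

*If the districts of $P^\circ$ have equally many vertices, the populations can be chosen within a factor of two of each other.*

The proof is in EC.1.4. In case (ii), we say that the instance *misleads* the ensemble. It remains to find a plan that a given design is unlikely to preserve.

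**Definition 3 (Threshold Family).** A *$(k,w)$-threshold family* consists of red–blue colorings of $V$ indexed by $t\in\{0,\dots,w\}^k$, each forming a two-district plan. Every vertex either has a fixed color, or has a label $(i,\tau)$ and is red exactly when $t_i\ge\tau$. Every label with $1\le i\le k$ and $1\le\tau\le w$ occurs.

**Proposition 5.** *Suppose that $G$ has a $(k,w)$-threshold family. For every design whose members have at most $u$ vertices, some plan in the family is preserved by the ensemble with probability at most*

$$n\left(\frac{k+u}{k+kw}\right)^k.$$

*Proof of Proposition 5:* Fix a coarsening and choose one representative from each part. A preserved coloring is determined by the colors of the representatives. If $u_i$ representatives have a label with first entry $i$, they show at most $u_i+1$ color patterns. Distinct indices $t$ give distinct colorings, so at most $\prod_i(u_i+1)\le(1+u/k)^k$ of the $(w+1)^k$ indices are preserved. Sum over the $n$ members, take expectations, and average over $t$. ∎

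### 5.2. The square grid

**Theorem 2.** *There is an absolute constant $a>0$ with the following property. Let $G$ be the $m\times m$ grid with unit lengths, where $m\ge35$ and $N=m^2$. Let $L\ge2$ and $8L\le c\le N$.*

*(i) Let $L\le v\le N/2$. For every design whose members have at most $v$ vertices, some instance with critical perimeter at most $c$ misleads the ensemble with probability at least*

$$1-2n\exp\!\Big(-a\Big[\frac{c^2}{c+v}+L\ln\frac{2N}{v}\Big]\Big).$$

*(ii) Suppose that every member of a design is obtained by contracting a maximal matching of $G$, possibly followed by further contractions. Then some instance with critical perimeter at most $c$ misleads the ensemble with probability at least $1-2ne^{-ac}$.*

The proof is in EC.1.5. Part (i) matches both terms of Theorem 1 on the grid. Part (ii) shows that correlating the matchings, as in boosting, cannot remove their exponential dependence on $c$.

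### 5.3. Other growth rates

**Theorem 3.**

*(i) Let $G$ be any connected graph, planar or not, and let $L\le v\le N$ and $c<v$ be integers. Contracting a uniformly random set of $N-v$ edges of a fixed spanning tree preserves each plan of perimeter at most $c$ with probability at least $(v/(6N))^c$. Hence $n\ge(6N/v)^c\ln(2d/\varepsilon)$ independent samples are exact with probability at least $1-\varepsilon$ whenever the critical perimeter is at most $c$.*

*(ii) Let $L=2$ and $N=cw+2$ for integers $c\ge2$ and $w\ge1$. There is a planar graph on $N$ vertices with the following property. For every $v\ge c$ and every design whose members have at most $v$ vertices, some instance with critical perimeter at most $c$ misleads the ensemble with probability at least $1-n(2v/N)^c$.*

*(iii) Let $L=2$ and fix $D>1$. For all integers $k,q\ge2$ there is a map of growth $(O(1),D)$, with parameters $v=k2^{q-2}$ and $c=\Theta(k2^{q/D})$, for which $\Lambda=\Theta(k)$. For every design on this map whose members have at most $v$ vertices, some instance with critical perimeter at most $c$ misleads the ensemble with probability at least $1-n2^{-k}$. The implied constants depend only on $D$.*

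The proof is in EC.1.6. Parts (i) and (ii) have exponents of the same order when $v\le N/4$, so planarity alone gives no improvement over general graphs. Part (iii) shows that the power $1/(D-1)$ in Theorem 1 is optimal for every $D$.

## 6. Case Study: Compact Plans on the Grid

We return to the example of Section 1.1. Fix $L\ge2$ and $\kappa>0$. Consider a large grid and the instances with critical perimeter at most $c=\kappa\sqrt N$. Let $v=\lfloor N/r\rfloor$, where the compression ratio satisfies $2\le r\le\sqrt N$. Then $c^2/(c+v)=\Theta(r)$ and $L\ln(2N/v)=O(r)$, so Theorems 1 and 2 give the following.

**Corollary 1.** *To be exact with probability at least $1/2$ on each such instance, $e^{O(r)}\ln(4d)$ hierarchical coarsenings suffice. Already for $d=2$, every design needs at least $\frac14e^{\Omega(r)}$ members, and every design based on maximal matchings needs $e^{\Omega(\sqrt N)}$. The constants depend only on $L$ and $\kappa$.*

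Thus, for fixed $d$, a constant number of coarsenings permits any constant compression ratio. Polynomially many permit $r=\Theta(\log N)$, and no more.

For randomly ordered matchings, the obstruction applies to every plan.

**Proposition 6.** *Give the grid edges independent exponential times whose means are within a factor of two of each other. Build a maximal matching greedily in order of these times, and contract it. Every plan $P$ is preserved with probability at most $(12/13)^{|\partial P|/25}$.*

*Proof of Proposition 6:* The neighborhood of an edge consists of the edge and the at most six edges that meet it. An edge comes first in its neighborhood with probability at least $1/13$, and it is then contracted. Each neighborhood intersects at most 25 neighborhoods, including itself. We can therefore select at least $|\partial P|/25$ edges of $\partial P$ with disjoint neighborhoods. The corresponding events are independent, and $P$ survives only if none occurs. ∎

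Proposition 6 also covers the population-weighted rule of Smith and Boutilier when the populations are within a factor of two. For even $m$ and $L=2$, apply Proposition 4 to the straight bisection of the grid. That rule then also needs $e^{\Omega(\sqrt N)}$ samples, although it sees the populations.

## 7. Conclusion

We have replaced the limit theorem for coarsening ensembles by a finite bound, given a sampler that attains it, and proved that its exponent has the optimal order. For compact plans on maps of quadratic growth, the ensemble size is governed by the compression ratio and does not grow with the number of tracts.

We have not optimized the constants, and we make no claim about running times on small maps. Our lower bounds are worst-case statements, and they do not cover all methods that use population data. Whether an efficient method of that kind can improve the exponent remains open.

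# Electronic Companion

## EC.1. Proofs

### EC.1.1. Proof of Proposition 2

Let $F$ be the subgraph of $H$ formed by the edges of $\partial P$ and their endpoints. We show that (i) $F$ has at most $L-1$ components, and (ii) this implies the bound.

*Proof of (i):* A *bond* is a minimal nonempty edge cut. The boundary of a district is a disjoint union of bonds, so every edge of $\partial P$ lies in a bond contained in $\partial P$. By planar duality, a bond is a cycle in the dual. After the outer node is split, it is a cycle or a path, so it remains connected in $H$. Hence each component of $F$ contains a bond.

Bonds chosen from different components are disjoint and nonempty, so their incidence vectors are linearly independent over $\mathbb F_2$. Each side of such a bond is a union of districts, because the districts are connected. The cuts determined by unions of districts form a vector space of dimension at most $L-1$. This proves (i).

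*Proof of (ii):* If $2^j<K$, the bound follows from $t_j\le|\partial P|\le c$. Otherwise, let $i\ge0$ be the largest integer with $K2^{iD}\le2^j$. Then $i\le h$ and $2^{-i}\le2(K/2^j)^{1/D}$.

Put two nodes of $H$ in the same *class* if they share a cell in each of $\Pi_i,\dots,\Pi_h$. Nodes in one class are at distance less than $2^i$. By the growth condition, at most $K2^{iD}\le2^j$ edges are assigned to a class. These edges are consecutive in the list, so they meet at most two level-$j$ blocks.

Let $R$ be the number of edges of $F$ whose ends lie in different classes. A union bound gives

$$\mathbb E R\le\sum_{e\in\partial P}\sum_{i'=i}^h\frac{\beta b_e}{2^{i'}}\le2\beta c\,2^{-i}\le4\beta c\,(K/2^j)^{1/D}.$$

Deleting these edges from $F$ leaves at most $L-1+R$ components, each inside one class. The edges of $\partial P$ are therefore assigned to at most $L-1+R$ classes. Thus $t_j\le2(L-1+R)$, and taking expectations proves the claim. ∎

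### EC.1.2. Proof of Proposition 3

Call a block *active* if it meets $\partial P$. The level-$h$ block is active. Consider the event that, for every active block of level greater than $\ell$, each of its two halves is marked exactly when that half is inactive. This event prescribes $2(t_{\ell+1}+\dots+t_h)$ distinct fair coins, so it has the stated probability. We show that it implies the survival of $P$.

Let $U\supseteq\partial P$ be the set of edges in active level-$\ell$ blocks. For an edge in $U$, every block of level at least $\ell$ that contains it is active and unmarked. Its rank is therefore less than $\ell$.

For an edge outside $U$, take the largest inactive block containing it. This block has level at least $\ell$ and is half of an active block, so it is marked. The edge therefore has rank at least $\ell$. Hence all edges outside $U$ are processed before any edge in $U$.

If $\ell=0$, then $U=\partial P$ and $G-U$ has $L\le v$ components. Otherwise $|U|\le2^\ell t_\ell\le v-1$, so $G-U$ again has at most $v$ components. In both cases, the algorithm reaches $v$ vertices without contracting an edge of $U$, and $P$ is preserved. ∎

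### EC.1.3. Proof of Theorem 1

Part (ii) follows from part (i) and Proposition 1. We prove part (i), with all implied constants depending only on $D$.

Put $\gamma=8\beta cK^{1/D}$, so that Proposition 2 reads $\mathbb E\,t_j\le2L+\gamma2^{-j/D}$. Define

$$Y=\gamma(\gamma/v)^{1/(D-1)},\qquad X=\min\{\gamma,Y\}.$$

Since $\gamma\ge c$ and $\min\{1,c/v\}\le2c/(c+v)$,

$$X\le(\gamma/c)^{D/(D-1)}\,c\,\min\{1,c/v\}^{1/(D-1)}=O\!\left(c\Big(\frac{Kc}{c+v}\Big)^{1/(D-1)}\right).\tag{EC.1}$$

*Choice of level.* Let

$$s=\min\left\{\frac{v}{32L},\ \Big(\frac{v}{16\gamma}\Big)^{D/(D-1)}\right\},\qquad \ell=\max\{0,\lfloor\log_2s\rfloor\}.$$

We have $\ell\le h$ because $s\le N/64\le|E|$. If $\ell\ge1$, then $2^\ell\le s$ and

$$\mathbb E[2^\ell t_\ell]\le2Ls+\gamma s^{(D-1)/D}\le v/8.$$

Since $v/2\le v-1$, Markov's inequality shows that the hypothesis of Proposition 3 holds with probability at least $3/4$. If $\ell=0$, it always holds.

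Next put $z=v/2^\ell$. We claim that

$$z+\gamma2^{-\ell/D}=O(L+X).\tag{EC.2}$$

If $\gamma>v$, then $X=\gamma$ and both terms are at most $X$. If $\gamma\le v$, then $X=Y$. Since $2^\ell\ge s/2$,

$$z\le2v/s=\max\{64L,\ 2\cdot16^{D/(D-1)}Y\}.$$

Moreover, $\gamma2^{-\ell/D}=Y^{(D-1)/D}z^{1/D}\le Y+z$. This proves (EC.2).

*Number of prescribed coins.* Let $T=\sum_{j=\ell+1}^ht_j$. There are only $2^{h-j}$ blocks of level $j$, so

$$\mathbb E T\le\sum_{j=\ell+1}^h\min\{2^{h-j},2L\}+\gamma\sum_{j>\ell}2^{-j/D}.$$

The second term is $O(\gamma2^{-\ell/D})$. In the first sum, the levels with $2^{h-j}\le2L$ contribute at most $4L$. Planarity gives $2^h<2|E|\le6N$, so the number of remaining levels is at most

$$\max\Big\{0,\log_2\frac{3N}{L2^\ell}\Big\}\le\log_2\frac{3N}{v}+\frac zL.$$

Each of them contributes $2L$. By (EC.1) and (EC.2),

$$\mathbb E T\le4L+2L\log_2\frac{3N}{v}+2z+O(\gamma2^{-\ell/D})\le A_1\Lambda$$

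for a constant $A_1$ depending only on $D$.

*Survival probability.* By Markov's inequality, $T\le4A_1\Lambda$ with probability at least $3/4$. With probability at least $1/2$, this bound and the hypothesis of Proposition 3 both hold. The marks are independent of the list, so $P$ is preserved with probability at least $\frac12\,4^{-4A_1\Lambda}$. Since $\Lambda\ge2\ln2$, this is at least $e^{-A\Lambda}$ for a suitable $A$. ∎

### EC.1.4. Proof of Proposition 4

*Populations.* Let $W\subset\mathbb R^V$ be the rational subspace of vectors $\pi$ that give all districts of $P^\circ$ the same total. It contains a strictly positive vector.

If $U\subseteq V$ is not a district of $P^\circ$, the functional $L\pi(U)-\pi(V)$ is not identically zero on $W$. Indeed, if $U$ splits a district, moving population across the split changes the functional and stays in $W$. Otherwise $U$ is a union of $j\ne1$ districts, and the functional equals $(j-1)\pi(V)$.

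Rational vectors outside these finitely many kernels are dense in $W$. Choose a positive one and scale it to be integral. If the districts have equal sizes, choose it near the all-ones vector before scaling. Then $\rho(P^\circ)=0$, and every other plan has positive imbalance. Other plans exist because $N>L$: deleting different sets of $L-1$ edges from a spanning tree gives different plans. Put

$$\eta=\min_{P\ne P^\circ}\rho(P),\qquad \lambda=\frac{\eta}{100\sum_eb_e},\qquad \sigma(P)=\lambda\operatorname{per}(P).$$

Thus $0<\sigma(P)\le\eta/100$ for every plan.

*Gap functions.* For $\alpha=(x,1-x)$, we have $\xi_{\rm ABS}(\alpha)=L-f(x)$, where

$$f(x)=\min_Pf_P(x),\qquad f_P(x)=x\rho(P)+(1-x)\sigma(P).$$

All objective values are less than $L$, so a nonnegativity constraint on the gap is never active. The line $f_{P^\circ}$ has negative slope, and every other $f_P$ has positive slope. The concave function $f$ thus has no flat piece and has a unique maximizer $x^*$.

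For $x\ge1/100$ and $P\ne P^\circ$, we have $f_P(x)\ge\eta/100\ge f_{P^\circ}(x)$. So $f$ is strictly decreasing on $[1/100,1]$, and $x^*\le1/100$. A critical plan $P$ satisfies

$$(1-x^*)\sigma(P)\le f_P(x^*)\le f_{P^\circ}(x^*)=(1-x^*)\sigma(P^\circ),$$

which completes (i).

For (ii), every coarsening has at least $L$ vertices and so preserves some plan. If $P^\circ$ is not preserved, the ensemble model maximizes a minimum of finitely many strictly increasing lines. Its unique solution is $x=1$. ∎

### EC.1.5. Proof of Theorem 2

By Proposition 4, it suffices in each case to find a plan of perimeter at most $c$ that the ensemble is unlikely to preserve.

*A threshold family in the grid.* Let $g,y\ge1$ be integers with $g(y+1)+1\le m$. We construct a $(g^2,y^2)$-threshold family whose plans have perimeter at most $8g^2y$.

Take the rectangle in the upper left corner with $g(y+1)+1$ rows and $gy+2$ columns. Color its first column red. Color its last column and all vertices outside it blue. Between these two columns, call the rows $1+i(y+1)$, for $i=0,\dots,g$, *rails*, and color them alternately red and blue.

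The remaining vertices form $g^2$ squares of side $y$, each lying between a red rail and a blue rail. Number the vertices of each square row by row, from left to right, starting next to its red rail. In square $i$, color the first $t_i$ vertices red and the others blue.

Every vertex of a square is joined to the rail of its own color by a monochromatic path in its column. Every rail meets the side column of its own color. The vertices outside the rectangle are connected to its last column. Hence both colors are connected.

The bichromatic edges are as follows:

- There is one vertical edge for each column of each square, giving $g^2y$.
- There are at most $gy+1$ vertical edges below the rectangle.
- There is one horizontal edge in each rail row, giving $g+1$.
- There are at most $gy(g+1)$ horizontal edges along the sides of the squares.
- There is at most one horizontal edge inside each square, giving at most $g^2$.

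The total is at most $8g^2y$.

Any two-district plan can be refined to $L$ districts by repeatedly splitting off a leaf of a spanning tree of a district with at least two vertices. This adds at most $4L\le c/2$ to the perimeter. A coarsening that preserves the refinement also preserves the original plan. It is therefore enough to use families with $8g^2y\le c/2$.

*Proof of (i), first term:* Put

$$u=\max\{v,c/2\},\qquad s=\sqrt{2u}\le m,\qquad g=\lfloor c/(32s)\rfloor.$$

Suppose first that $g\ge1$. Since $c\le s^2$, we have $g\le s/32$. Let $y=\lfloor(s-1)/g\rfloor-1$. Then

$$g(y+1)+1\le m,\qquad 8g^2y\le8gs\le c/4,\qquad gy\ge s-1-2g\ge\tfrac{29}{32}s.$$

With $k=g^2$ and $w=y^2$, this gives $kw\ge1.64u$ and $k\le u/512$. Hence $(k+u)/(k+kw)\le2/3$. By Proposition 5, some plan is preserved with probability at most $n(2/3)^k$, where

$$k\ge\Big(\frac{c}{64s}\Big)^2=\frac{c^2}{8192u}\ge\frac{c^2}{8192(c+v)}.$$

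If $g=0$, then $c^2/(c+v)\le c^2/u<2048$. In that case, take any plan of perimeter at most $c$, such as one from the family constructed next. In both cases, for a small absolute constant $a_1>0$, some plan of perimeter at most $c$ is preserved with probability at most

$$2n\exp\!\big(-a_1c^2/(c+v)\big).\tag{EC.3}$$

*Proof of (i), second term:* Take the first column, the last row, and all rows whose index is $2$ modulo $3$. These form a connected dominating set with at most $N/3+7m/3\le0.4N$ vertices, using $m\ge35$.

Choose $L-1$ distinct vertices uniformly from the complement and make each a district. The remaining vertices are connected and form the last district. This plan has perimeter at most $4(L-1)\le c$.

A fixed coarsening preserves the plan only if each chosen vertex is a part by itself. There are at most $v$ such vertices, so this has probability at most

$$\Big(\frac{v}{0.6N}\Big)^{L-1}\le\exp\!\Big(-\frac L{16}\ln\frac{2N}{v}\Big).\tag{EC.4}$$

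Here we used $L-1\ge L/2$ and $\ln(0.6x)\ge\frac18\ln(2x)$ for $x\ge2$. By averaging, some such plan is preserved by the ensemble with probability at most $n$ times the bound in (EC.4).

Use (EC.3) or (EC.4) according to which of $c^2/(c+v)$ and $L\ln(2N/v)$ is larger. This proves (i) for any $a\le\frac12\min\{a_1,1/16\}$.

*Proof of (ii):* If $c<64$, the claim is trivial for $a\le(\ln2)/64$. Otherwise, take $y=4$ and $g=\lfloor\sqrt c/8\rfloor$. Then $5g+1\le m$, $8g^2y\le c/2$ and $g^2\ge c/256$.

Each $4\times4$ square contains an edge together with all edges that meet it. Every maximal matching therefore has an edge inside each square. At least one of the 17 values of $t_i$ separates the ends of that edge. So each member of the ensemble preserves at most a fraction $(16/17)^{g^2}$ of the family. Averaging gives a plan that the ensemble preserves with probability at most $n(16/17)^{c/256}$. Decreasing $a$ if necessary proves (ii). ∎

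### EC.1.6. Proof of Theorem 3

*Proof of (i):* Suppose that $j$ edges of the spanning tree lie in $\partial P$, so $1\le j\le c\le v-1$. The plan survives exactly when these are among the $v-1$ uncontracted tree edges. This has probability

$$\binom{v-1}{j}\Big/\binom{N-1}{j}\ge\Big(\frac{v-1}{e(N-1)}\Big)^j\ge\Big(\frac v{6N}\Big)^c.$$

Now apply Proposition 1, whose proof does not use planarity.

*Proof of (ii):* Join a red pole to a blue pole by $c$ internally disjoint paths, each with $w$ internal vertices and unit lengths. On path $i$, color the first $t_i$ internal vertices red and the others blue. This is a $(c,w)$-threshold family whose plans have perimeter $c$. Since $(c+v)/(c+cw)\le2v/N$, Propositions 4 and 5 give the claim.

*Proof of (iii):* Draw $k$ internally disjoint paths side by side between a red pole and a blue pole. Each has $2^q$ edges of length one, which we assign level $0$.

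For each $j=1,\dots,q-1$, divide every path into consecutive subpaths of $2^j$ edges. Join the ends of each subpath by a chord on the left of the path. On the right, join them by a two-edge path through a new vertex. The three added edges have level $j$ and length $2^{j/D}$. Draw these links nested, which gives a simple plane graph.

Color the original paths as in (ii). Give each new vertex the color of the end of its subpath nearer the red pole. This is a $(k,2^q-1)$-threshold family, and its plans have perimeter

$$c=k\Big(1+2\sum_{j=1}^{q-1}2^{j/D}\Big)=\Theta(k2^{q/D}).$$

For $v=k2^{q-2}$, we have $(k+v)/(k2^q)\le1/2$. Propositions 4 and 5 give the stated probability.

It remains to check the growth and the value of $\Lambda$. Each subpath of level $j\ge1$ has one face on each side, between its link and the two links or path edges of level $j-1$. The other faces lie between consecutive paths or outside all of them, and are bounded by edges of level $q-1$. Every face has at most six edges, so it suffices to count nodes of $H$ at distance less than $r$ from a given node. Put $\omega=2^{(q-1)/D}$.

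If $r\le\omega$, let $J\le q-1$ be the least nonnegative integer with $2^J\ge r^D$. A walk of length less than $r$ uses only edges of level less than $J$. A component formed by these edges is either a single node or the $2(2^J-1)$ faces enclosed by the two links of one level-$J$ subpath. It has at most $2^{J+1}\le4r^D$ nodes.

If $r>\omega$, moving from the faces along one path to those along the next requires an edge of length $\omega$. The ball therefore reaches $O(r/\omega)$ paths, each with $O(2^q)$ associated nodes. It has $O(r\omega^{D-1})=O(r^D)$ nodes.

Thus the map has growth $(O(1),D)$. Finally, $v\le N\le8v$ and $c/(c+v)=\Theta(2^{-q(D-1)/D})$. Hence $\Lambda=\Theta(k2^{q/D}\cdot2^{-q/D})+O(1)=\Theta(k)$. ∎
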